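# A Short Proof of the Sample Complexity Bound for Gaussian Process Classification Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian process classification bandits, a learner must decide from noisy queries whether an unknown function reaches a level $h$ on at least a fraction $w$ of a finite set. Hayashi et al. (2022) proved that their algorithm GPCB[FCB] stops within $T(\Delta_w+\varepsilon)$ queries with probability at least $1-\delta$. Here $\Delta_w$ is the distance from $h$ to the upper $w$-quantile of the function, and $\varepsilon$ is the margin. We give a short, self-contained proof with the same assumptions and constants. It shows that the score maximized by FCB is an upper confidence bound on $\Delta_w$, so that each query gains a guaranteed amount of information. It needs no monotonicity of scores, no Cauchy–Schwarz inequality and no division into types of instances. The same argument gives the bound for the maximum variance policy.

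## 1. Introduction

Some diagnostic tasks ask only whether enough of a specimen is abnormal. When the specimen is measured point by point, the answer may be clear long before every point has been labeled. Hayashi et al. (2022) modeled this situation with a Gaussian process (GP) prior and introduced the algorithm GPCB, which labels points by confidence intervals and stops once either label is frequent enough. Their main theorem bounds the number of queries under the policy FCB (Farthest Confidence Bound) by $T(\Delta_w+\varepsilon)$, with $T$ and $\Delta_w$ as defined in Section 3.3. This is Theorem 3 in the arXiv version, whose numbering we use.

Their proof establishes a convergence rate for the largest FCB score. It bounds this score by a confidence width (their Lemma 4), proves that it is nonincreasing in time (Lemma 5), and combines these facts with the Cauchy–Schwarz inequality and the information gain to bound the last score (Lemma 6). That rate yields a contradiction for positive instances, and negative instances are handled by analogy. Instances of neither type are not discussed there, though they are covered by their separately proved Theorem 2.

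In this paper, we show that no convergence rate is needed. Until the algorithm stops, the largest score is at least $\Delta_w$, whatever the type of the instance. Hence every queried point has a confidence interval of length at least $\Delta_w+\varepsilon$, and the information gain limits the number of such queries. Scores from different rounds are never compared.

The proof consists of a union bound, one counting lemma and one chain of inequalities. We also derive the two auxiliary facts that the original proof quotes, namely the confidence bound and the information gain formula. Their Theorem 2 and bounds for two other policies then follow in a few lines each.

### Related Work

Classification bandits with independent arms were introduced by Tabata et al. (2021), and Tabata et al. (2023) gave an asymptotically optimal algorithm. The labeling rule of GPCB comes from the level set estimation algorithm of Gotovos et al. (2013), as does the style of analysis through a nonincreasing score.

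The closest work is Hayashi et al. (2022), which contains the only earlier proof of the theorem known to us. Our inequality (2) is the observation behind their Lemmas 1 and 4. Our Lemma 2 is a two-sided form of their closing step, which finds a suitable unlabeled point in the last round of a positive instance. They also bound the width of every query from below, by $2\varepsilon$, to prove their gap-free Theorem 2. Our contribution is to show that this direct route gives the full gap-dependent theorem.

The confidence bound and the information gain formula are due to Srinivas et al. (2010, Lemmas 5.1 and 5.3). Counting the rounds with large posterior variance is known as the elliptical potential count argument; see Lattimore and Szepesvári (2020, Exercise 19.3), Gales et al. (2022) and, for kernels, Flynn and Reeb (2024). For value-at-risk optimization, Nguyen et al. (2021) obtained confidence bounds on a quantile from pointwise GP bounds and showed that the interval of some single point contains them. Lemma 2 is in the same spirit, with the stopping rule supplying the counts.

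## 2. Problem Settings

Let $D\subset\mathbb R^d$ be finite and nonempty, and let $f\sim\mathrm{GP}(0,k)$ on $D$, where $k(x,x)\le1$. The $t$-th query $x_t\in D$ returns $y_t=f(x_t)+\eta_t$. The noises $\eta_t\sim N(0,\sigma^2)$, with $\sigma>0$, are independent of each other and of $f$. A query may depend on earlier observations and on independent randomness.

After $t$ observations, the posterior distribution of $f(x)$ is $N(\mu_t(x),\sigma_t^2(x))$, where

$$
\begin{aligned}
\mu_t(x)&=\mathbf k_t(x)^{\mathsf T}(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf y_t,\\
\sigma_t^2(x)&=k(x,x)-\mathbf k_t(x)^{\mathsf T}(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(x).
\end{aligned}\tag{1}
$$

Here $\mathbf y_t=(y_i)_{i\le t}$, $\mathbf k_t(x)=(k(x_i,x))_{i\le t}$ and $\mathbf K_t=(k(x_i,x_j))_{i,j\le t}$, with $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$.

**Problem 1** (Hayashi et al., 2022). Fix $h\in\mathbb R$, $w,\delta\in(0,1)$ and $\varepsilon>0$. Call $f$ *positive* if $f\ge h+\varepsilon$ on at least $w|D|$ points, and *negative* if $f<h-\varepsilon$ on more than $(1-w)|D|$ points. Using few queries, report the type of $f$ with error probability at most $\delta$. If $f$ has neither type, both answers are acceptable.

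## 3. Algorithm and Analysis

### 3.1. Algorithm GPCB[ASP]

We recall the algorithm of Hayashi et al., which takes an arm selection policy ASP as a parameter. Let $\beta_t=2\log\bigl(|D|\pi^2t^2/(6\delta)\bigr)$, which is positive and increasing in $t$, and let

$$
Q_t(x)=\bigl[\mu_{t-1}(x)-\sqrt{\beta_t}\,\sigma_{t-1}(x),\ \mu_{t-1}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x)\bigr].
$$

**Algorithm 1: GPCB[ASP].** Start from $\hat H=\hat L=\emptyset$, $U_0=D$ and $C_0(x)=\mathbb R$. In round $t=1,2,\dots$, do the following.

1. For each $x\in U_{t-1}$, set $C_t(x)=C_{t-1}(x)\cap Q_t(x)$. If $\min C_t(x)\ge h-\varepsilon$, add $x$ to $\hat H$. Otherwise, if $\max C_t(x)<h+\varepsilon$, add $x$ to $\hat L$. The remaining points form $U_t$.
2. If $|\hat H|\ge w|D|$, return "positive". If $|\hat L|>(1-w)|D|$, return "negative".
3. Query the point $x_t\in U_t$ chosen by ASP and update the posterior.

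We use the convention $\min\emptyset=+\infty$. After Step 1, the sets $\hat H$, $\hat L$ and $U_t$ partition $D$. If Step 3 is reached, then $|\hat H|+|\hat L|<|D|$, so $U_t\neq\emptyset$. We write $\tau\le\infty$ for the total number of queries.

Let $E$ be the event that $f(x)\in Q_t(x)$ for every $x\in D$ and every round $t$ that is reached. On $E$, each interval $C_t(x)$ computed by the algorithm contains $f(x)$.

**Lemma 1** (Srinivas et al., 2010). *Under any policy, $\Pr(E)\ge1-\delta$.*

*Proof.* The standard normal density satisfies $\varphi(c+v)\le e^{-c^2/2}\varphi(v)$ for $c,v\ge0$. Integrating over $v$ gives $\Pr(|Z|>c)\le e^{-c^2/2}$ for $Z\sim N(0,1)$. Thus, given any history that reaches round $t$, the event $f(x)\notin Q_t(x)$ has probability at most $e^{-\beta_t/2}=6\delta/(|D|\pi^2t^2)$. These bounds sum to $\delta$ over $x\in D$ and $t\ge1$. ∎

### 3.2. Arm Selection Policies for Algorithm GPCB

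Define the *score* of $x\in U_t$ by

$$
a_t(x)=\max\{\max C_t(x)-h,\ h-\min C_t(x)\}.
$$

We consider two policies, with ties broken arbitrarily.

- **FCB** chooses a maximizer of $a_t(x)$ over $U_t$.
- **VAR** chooses a maximizer of $\sigma_{t-1}(x)$ over $U_t$.

For $x\in U_t$, the interval $C_t(x)\subseteq Q_t(x)$ extends at least $\varepsilon$ on both sides of $h$, and it extends $a_t(x)$ on one of them. Comparing lengths gives

$$
2\sqrt{\beta_t}\,\sigma_{t-1}(x)\ \ge\ a_t(x)+\varepsilon\ \ge\ 2\varepsilon\qquad(x\in U_t).\tag{2}
$$

### 3.3. Sample Complexity Upper Bounds

Let $q$ be the $\lceil w|D|\rceil$-th largest value of $f$ on $D$, counted with multiplicity, and let $\Delta_w=|q-h|$.

For a fixed list $(x_1,\dots,x_t)\in D^t$, write $\mathbf f_t=(f(x_i))_{i\le t}$. The information gain of the list is $I(\mathbf y_t;\mathbf f_t)=H(\mathbf y_t)-H(\mathbf y_t\mid\mathbf f_t)$, where $H$ is differential entropy. Let $\gamma_t$ be its maximum over $D^t$, and define

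$$
T(\Delta)=\min\{t\ge1 : t\Delta^2>C_1\beta_t\gamma_t\},\qquad C_1=\frac{8}{\log(1+\sigma^{-2})}.
$$

This number is finite for $\Delta>0$. Indeed, $I(\mathbf y_t;\mathbf f_t)=\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_t)$, and $\mathbf K_t$ has rank at most $|D|$ and trace at most $t$, so $\gamma_t=O(\log t)$.

The following is the main theorem of Hayashi et al., with a strict inequality in place of their weak one.

**Theorem 1.** *Let $h\in\mathbb R$, $w,\delta\in(0,1)$ and $\varepsilon>0$. With probability at least $1-\delta$, the number of queries made by GPCB[FCB] satisfies $\tau<T(\Delta_w+\varepsilon)$.*

*Proof.* The proof is in Appendix A. ∎

The proof applies to other policies as well. Part (a) below recovers Theorem 2 of Hayashi et al. Part (b) gives a guarantee for VAR, which performed well in their experiments but for which they proved only the bound $T(2\varepsilon)$.

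**Theorem 2.** *Let the parameters be as in Theorem 1.*

*(a) Under any policy choosing from $U_t$, we always have $\tau<T(2\varepsilon)$.*

*(b) Under VAR, $\tau<T(\Delta_w+\varepsilon)$ with probability at least $1-\delta$.*

*(c) If FCB or VAR is used in odd rounds and any policy in even rounds, then $\tau<T\bigl((\Delta_w+\varepsilon)/\sqrt2\bigr)$ with probability at least $1-\delta$.*

*Proof.* The proof is in Appendix B. ∎

Neither proof uses the nesting $C_t(x)\subseteq C_{t-1}(x)$, on which the original monotonicity lemma rests. Both theorems therefore remain true if Step 1 simply sets $C_t(x)=Q_t(x)$.

## 4. Conclusion and Future Work

We derived the sample complexity bound of GPCB[FCB] from a fact about a single round: if the algorithm continues, the largest score is at least $\Delta_w$. This treats all instances at once and also covers VAR. By Theorem 2(c), the rate estimation policies of Hayashi et al. acquire a gap-dependent bound when they are alternated with FCB. We have not determined whether they satisfy such a bound on their own.

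## Appendix A. Proof of Theorem 1

**Lemma 2.** *Under any policy, if $E$ holds and a query is made in round $t$, then $\max_{x\in U_t}a_t(x)\ge\Delta_w$.*

*Proof.* Call the maximum $r$, so that $r\ge\varepsilon$ by (2). On $E$, we have $|f-h|\le r$ on $U_t$, $f<h+\varepsilon$ on $\hat L$, and $f\ge h-\varepsilon$ on $\hat H$. Hence

$$
\{x: f(x)>h+r\}\subseteq\hat H,\qquad\{x: f(x)<h-r\}\subseteq\hat L.
$$

Since Step 2 did not stop the algorithm, fewer than $w|D|$ points have $f>h+r$, and at least $w|D|$ points have $f\ge h-r$. So the $\lceil w|D|\rceil$-th largest value $q$ lies in $[h-r,h+r]$. ∎

**Proof of Theorem 1.** By Lemma 1, it suffices to argue on $E$. Put $\rho=\Delta_w+\varepsilon$, and let $n\le\tau$ be a positive integer. FCB maximizes the score, so (2) and Lemma 2 give

$$
\sigma_{t-1}^2(x_t)\ \ge\ \frac{\rho^2}{4\beta_t}\ \ge\ \frac{\rho^2}{4\beta_n}=:s\qquad(1\le t\le n).\tag{3}
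$$

In particular, $s\le\sigma_0^2(x_1)\le1$.

For any fixed list of inputs, $y_t$ is Gaussian with variance $\sigma^2+\sigma_{t-1}^2(x_t)$ given $\mathbf y_{t-1}$. Given $\mathbf f_n$, the $y_t$ are independent Gaussians with variance $\sigma^2$. The chain rule for entropy therefore gives $2I(\mathbf y_n;\mathbf f_n)=\sum_{t\le n}\log(1+\sigma^{-2}\sigma_{t-1}^2(x_t))$. By (1), this sum depends only on the list, so it is at most $2\gamma_n$ also for the list that the algorithm actually queries. Thus

$$
2\gamma_n\ \ge\ n\log(1+s\sigma^{-2})\ \ge\ ns\log(1+\sigma^{-2})\ =\ \frac{2n\rho^2}{C_1\beta_n},\tag{4}
$$

where the first inequality uses (3) and the second uses concavity of the logarithm with $0\le s\le1$.

So every positive integer $n\le\tau$ satisfies $n\rho^2\le C_1\beta_n\gamma_n$. By definition, $n=T(\rho)$ does not. Hence $\tau<T(\rho)$. ∎

## Appendix B. Proof of Theorem 2

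(a) By (2), inequality (3) holds on every run with $\rho=2\varepsilon$. The argument following (3) uses neither $E$ nor the policy, so $\tau<T(2\varepsilon)$.

(b) In each round, the point chosen by VAR has posterior variance at least that of a maximizer of $a_t$ over $U_t$. On $E$, (2) and Lemma 2 thus give (3) with $\rho=\Delta_w+\varepsilon$, and we conclude as before.

(c) Work on $E$ with $\rho=\Delta_w+\varepsilon$, and let $n\le\tau$ be a positive integer. As above, (3) holds for all odd $t\le n$. There are at least $n/2$ such rounds, including $t=1$, and the other terms of the information gain are nonnegative. In place of (4) we obtain

$$
2\gamma_n\ \ge\ \frac n2\log(1+s\sigma^{-2})\ \ge\ \frac{n\rho^2}{C_1\beta_n}.
$$

This says that $n(\rho/\sqrt2)^2\le C_1\beta_n\gamma_n$, which fails for $n=T(\rho/\sqrt2)$. Hence $\tau<T(\rho/\sqrt2)$. ∎
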